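# The Positives Selected by Kernel Mean Matching Follow the Equilibrium Measure

Claude

*Autonomous unpublished manuscript*

***Abstract*—One way to learn from positive (P) and unlabeled (U) data is to match the kernel mean of P with non-negative weights on U, and to declare the weighted examples positive. The MAPUL algorithm does this with a Gaussian kernel. We ask where the selected examples lie and what fraction of them are truly positive. We answer both questions in every fixed dimension, for large samples matched to high accuracy. The selected examples are distributed according to the pluripotential equilibrium measure of the support of the positive class, which on an interval is the arcsine law. Under mild regularity conditions, this limit does not depend on the positive density, the negative class, the class prior, the bandwidth or the selection rule. Consequently the precision converges to the equilibrium average of the class posterior. It tends to one exactly when the classes do not overlap, and it can be arbitrarily close to zero on problems with arbitrarily small Bayes error. The weights, in contrast, remain informative. The proof also shows that greedy selection attains the optimal error exponent for its sparsity.**

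***Index Terms*—PU learning, maximum mean discrepancy, equilibrium measure**

## I. Introduction

In text categorization, retrieval and many other tasks, labels are available for one class only [1], [2]. Methods for such positive-unlabeled (PU) data either change the training objective [3], or first label U and then call an ordinary classifier [4]. The second kind works with any classifier, but depends on the labels it produces.

Dhurandhar and Gurumoorthy [5] gave a principled method of the second kind, called MAPUL. It greedily selects and weights examples from U so as to minimize their maximum mean discrepancy (MMD) to P, and labels them positive. Their approximation guarantee concerns the value of the MMD objective. They also argue that the selection should consist mainly of positives even at a tiny stopping threshold, and they observe precisions between 91% and 98%.

A small MMD cannot by itself explain this. It constrains the *weighted* selection, whereas a label is given to every selected example, however small its weight. We therefore ask for the distribution of the *unweighted* selection. Our analysis has two steps:

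(i) The randomness of P forces every accurate solution to use a certain minimum number of examples in each region.

(ii) The randomness of U prevents optimal weights from using more examples in total than the sum of these minima.

### A. Consequences of our analysis

(i) The selected examples have a limit distribution, which depends only on the support of the positive class (Theorem III.6).

(ii) The limiting precision has an exact formula (Theorem III.7). It confirms the expectation of [5] for non-overlapping classes, even if they touch. With overlap, the selection can be far worse than random (Section IV).

(iii) When the two classes have the same support, labeled positives and labeled negatives lead to the same limiting selection (Corollary III.8).

(iv) Greedy selection has the same error exponent as the best subset of equal size (Corollary V.1).

## II. Problem Definition

Let $p_+$ and $p_-$ be the class densities on $\mathbb R^d$, with $d$ fixed. Let $\pi_+\in(0,1)$ be the class prior and $q=\pi_+p_++(1-\pi_+)p_-$. We observe independent i.i.d. samples $P=\{x_1,\dots,x_{n_+}\}\sim p_+$ and $U=\{z_1,\dots,z_n\}\sim q$. Each $z_j$ has a hidden label $y_j$. We assume the following.

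**(A1)** The set $A$ is a finite union of compact convex sets $A_i$ with non-empty interior. The density $p_+$ vanishes off $A$ and lies between two positive constants on $A$.

**(A2)** The density $p_-$ is bounded and has bounded support. Both densities are continuous almost everywhere.

**(A3)** $n\to\infty$ and $n^a\le n_+\le n^{1/a}$ for a fixed $a\in(0,1]$.

The class posterior is $\eta=\pi_+p_+/q$ on $A$ and zero elsewhere. The Bayes error is $R^*=\int\min(\eta,1-\eta)\,q$.

Given weights $w\ge0$ on $U$, the *selected set* is $S=\{z_j:w_j>0\}$. Its *precision* is the fraction of its members with $y_j=+1$. Our goal is to find the limiting distribution and precision of $S$. We write w.h.p. for "with probability tending to one".

## III. Methodology

We first introduce the objects that describe the limit, then recall the algorithm, and then state our guarantees.

### A. Framework

Let $\kappa(x,y)=\exp(-|x-y|^2/2\sigma^2)$, with reproducing kernel Hilbert space $\mathcal H$. The bandwidth may depend on $(P,U)$, as in the median heuristic, provided it stays in a fixed compact subinterval of $(0,\infty)$. Write $\hat P$ for the empirical measure of $P$, and $\mu f$ for $\int f\,d\mu$. For $w\ge0$ put

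$$\nu=\sum_jw_j\delta_{z_j},\qquad g=\int\kappa(\cdot,x)\,d(\hat P-\nu)(x),\qquad E(w)=\|g\|_{\mathcal H}.$$

Thus $E$ is the MMD, and it is almost surely positive. The objective of [5] is $l(w)=\text{const}-E(w)^2/2$, and $\partial l/\partial w_j=g(z_j)$. For $L\subseteq U$, let $\zeta^{(L)}$ maximize $l$ over non-negative weights supported in $L$.

*Definition 1 (Accurate weights):* Fix $\gamma\in(0,1]$. Weights $w$ are *accurate* if $w=\zeta^{(L)}$ for some $L\subseteq U$ and $E(w)\le\exp(-n^\gamma)$. Their *effective degree* $k>1$ and *effective dimension* $N$ are defined by

$$E(w)^2=k^{-k},\qquad N=k^d/d!.$$

Note that $k\ge n^{\gamma/2}$ for large $n$. The definition puts no restriction on how $L$ was chosen.

Let $\Pi_K$ be the space of real polynomials of degree at most $K$, and let $B_K^A(x)=\sup\{p(x)^2:p\in\Pi_K,\ \int_Ap^2\le1\}$. Berman, Boucksom and Witt Nyström [6, Theorem B] proved that

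$$\frac{B_K^A\,1_A\,dx}{\dim\Pi_K}\longrightarrow\lambda_A\quad\text{weakly},\tag{1}$$

where the probability measure $\lambda_A$ is the pluripotential *equilibrium measure* of $A$. Their Bernstein–Markov hypothesis holds by (F1) in the Appendix. One may take (1) as the definition of $\lambda_A$. On $[-1,1]^d$ it is the product of the arcsine laws $dt/(\pi\sqrt{1-t^2})$. On the unit ball its density is proportional to $(1-|x|^2)^{-1/2}$ [7].

### B. Algorithmic Description

The selection stage of MAPUL [5] starts from $L=\emptyset$. It repeatedly adds the example of $U\setminus L$ with the largest value of $g$ and recomputes $\zeta^{(L)}$. It stops when $l$ increases by less than a threshold $\epsilon$, or when $U$ is exhausted. For $\epsilon=0$ it returns the global optimum $\zeta^{(U)}$. An example that enters $L$ but ends with weight zero has no effect as a training positive, and we do not count it as selected.

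### C. Theoretical Guarantees

All proofs are in the Appendix. Statements about all accurate weights hold simultaneously over the allowed bandwidths, and $\|p\|_B$ denotes $\sup_B|p|$. We first check that Definition 1 covers MAPUL.

**Lemma III.1.** *There is $\gamma_0>0$ such that, if $\gamma\le\gamma_0$ and $0\le\epsilon\le\exp(-n^{2\gamma})$, then the output of MAPUL is accurate w.h.p.*

Accurate weights nearly reproduce the moments of $P$ up to the effective degree. Non-negativity also controls the examples outside $A$, where polynomials can be exponentially large.

**Lemma III.2.** *Fix $\delta\in(0,1)$ and $\theta>0$. For large $n$, all accurate weights and all polynomials $p$ of degree at most $(1-\delta)k$ satisfy*

$$\text{(a)}\ \ |\hat Pp-\nu p|\le e^{-k}\|p\|_A,\qquad\text{(b)}\ \ \nu|p|\le e^{\theta k}\|p\|_A.$$

The effective degree stays below the resolution of the sample $P$.

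**Lemma III.3.** *Let $\beta=\frac1d-\frac1{8d^2}$. W.h.p., all accurate weights satisfy $k\le Cn_+^\beta\log n$.*

The next two lemmas are the two steps described in the Introduction.

**Lemma III.4** (Local lower bound)**.** *Fix an open set $W$ and $\delta>0$. W.h.p., all accurate weights satisfy $|S\cap W|\ge(\lambda_A(W)-\delta)N$.*

**Lemma III.5** (Global upper bound)**.** *Fix $\delta>0$. W.h.p., all accurate weights satisfy $|S|\le(1+\delta)N$.*

Since $\lambda_A$ has total mass one, the bounds match. This gives our main result.

**Theorem III.6.** *Assume (A1)–(A3). Fix a continuous function $\varphi$ and $\delta>0$. W.h.p., all accurate weights satisfy*

$$\left|\frac{|S|}{N}-1\right|\le\delta,\qquad\left|\frac1{|S|}\sum_{z\in S}\varphi(z)-\int\varphi\,d\lambda_A\right|\le\delta.$$

*In particular, if $0\le\epsilon\le\exp(-n^c)$ for some fixed $c>0$, the empirical distribution of the examples selected by MAPUL converges weakly to $\lambda_A$ in probability.*

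We can now determine how many of the selected examples are labeled correctly.

**Theorem III.7.** *Let $w$ be computed from $(P,U)$ and be accurate w.h.p. Then, in probability,*

$$\operatorname{precision}(S)\to\int\eta\,d\lambda_A,\qquad\frac{\sum_jw_j1\{y_j=+1\}}{\sum_jw_j}\to\int\eta\,p_+\ \ge\ 1-\frac{R^*}{\pi_+}.$$

Thus most of the weight falls on positives whenever the Bayes error is small relative to the prior. The unweighted precision has no such protection.

**Corollary III.8.** *In the setting of Theorem III.7:*

*(i) The precision tends to one if and only if $p_-=0$ almost everywhere on $A$.*

*(ii) Suppose $p_-$ also satisfies (A1), with the same set $A$. If accurate weights are computed from a labeled sample of negatives instead, the fraction of positives in $S$ has the same limit. Hence at least one of the two runs identifies its own class no better than uniform sampling from $U$.*

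## IV. Examples

### A. An easy problem with almost no correct selections

Let $A=[-1,1]^d$, $B=[-\xi,\xi]^d$ and $\pi_+=1/2$, where $0<\xi<1$. Let $p_-$ be uniform on $A$. Let $p_+$ be the mixture of the uniform densities on $B$ and $A$ with proportions $1-\xi$ and $\xi$.

Predicting positive exactly on $B$ has error at most $(\xi+\xi^d)/2$, so $R^*\le\xi$. However, $\eta\le\xi$ off $B$, and $\lambda_A(B)=(\frac2\pi\arcsin\xi)^d\le\xi$. By Theorem III.7, the limiting precision is at most $2\xi$ and the limiting weighted precision is at least $1-2\xi$.

For $\xi=0.01$, at least 98% of the selected examples are negative in the limit, although at least 98% of the weight is on positives. Uniform sampling from $U$ has precision 50%.

### B. The role of the kernel

A rough kernel can behave quite differently.

**Proposition IV.1.** *Let $d=1$, $\kappa(x,y)=e^{-|x-y|}$, $\epsilon=0$ and $n_+/n\to r\in(0,\infty)$. Put $\psi(t)=1-(1+rt/\pi_+)^{-2}$. Then the precision of MAPUL converges in probability to*

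$$\frac{\int\eta\,\psi(\eta)\,q}{\int\psi(\eta)\,q}\ \ge\ \max\left\{\pi_+,\ 1-\frac{2rR^*}{\pi_+^2\psi(1)}\right\}.$$

On the preceding example, this limit tends to one as $\xi\to0$, whereas the Gaussian limit tends to zero.

## V. Sparsity and Accuracy

The guarantee in [5] compares the greedy objective with the best one through a ratio of restricted eigenvalues of the kernel matrix. Theorem III.6 applies to both solutions at once, so it gives a comparison that involves no eigenvalues.

**Corollary V.1.** *Run MAPUL as in Theorem III.6 and let $m=|S|$. Let $E_m$ be the least MMD of any non-negative weights on at most $m$ examples of $U$. Then, in probability,*

$$\log\frac1{E(w)}\ \sim\ \log\frac1{E_m}\ \sim\ \frac{(d!\,m)^{1/d}\log m}{2d}.$$

## VI. Related Work and Discussion

The selection stage of MAPUL is the ProtoDash algorithm [8], and it is a form of kernel quadrature. Error bounds are known for positive weights on random nodes [9], [10], [11], for the Gaussian kernel [12], and for greedy rules [13]. These bounds do not determine the distribution of the nodes. In one dimension, Logarajah, Knoblauch and Sharrock [14] bound the number of distinct nodes of a stationary Gaussian-kernel rule by counting the zeros of $g$. Lemma III.5 is a multivariate counterpart for random candidates, with the sharp constant. It needs a different argument, because the zero set of $g$ is typically infinite when $d\ge2$.

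Karvonen and Särkkä [15] showed, under a uniqueness assumption, that optimal nodes in one dimension approach the Gauss nodes as the kernel becomes flat. Bandoni, Robert and Stoehr [16] suggest that optimal designs for infinitely smooth kernels are governed by the geometry of the domain rather than the target density, and leave the case of a fixed bandwidth open. Theorem III.6 proves this behavior at fixed bandwidth for an empirical target and subsampled nodes. It does not address their randomized design problem.

Fekete points, and interpolation nodes with subexponential Lebesgue constants, also converge to $\lambda_A$ [6]. We do not know that $S$ has either property, and we use only (1) from that work. Our localized polynomials follow Landau's method of concentration operators [17]; see [18] for polynomial sampling. The counting argument in Appendix F uses sample compression [19]. The duality argument for Lemma III.1 is standard in positive quadrature [20].

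Our results are asymptotic in fixed dimension, assume exact arithmetic, and require $\epsilon$ to be zero or to decrease quickly with $n$. They therefore do not contradict the measurements in [5], which use $\epsilon=10^{-11}$ in dimension 16 or more. They do suggest that selected examples should not be reused as positives without their weights. We leave open the limit for slowly decreasing thresholds, and the distribution of the examples that are picked but end with weight zero.

## Appendix

### A. Preliminaries

Fix a closed cube $\Omega$, centered at the origin, that contains the support of $q$. Constants $c,C>0$ may depend on the model and on fixed parameters, but not on $n$, $w$ or $\sigma$. We always take $n$ large. For a region $B$, we write $|B|$ for its volume. Below, $p\in\Pi_K$ and $K\ge1$.

**(F1)** Markov's inequality gives $\|\nabla p\|_{A_i}\le CK^2\|p\|_{A_i}$ [21]. Also $|A_i\cap B(y,s)|\ge cs^d$ for $y\in A_i$ and $s\le1$. Together these give $\|p\|_A\le CK^d\|p\|_{L^2(A)}$. On balls, Bernstein's inequality gives $\|\nabla p\|_{B(y,s/2)}\le CKs^{-1}\|p\|_{B(y,s)}$.

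**(F2)** For $B\subseteq\Omega$ of positive volume, $\|p\|_\Omega\le(4d|\Omega|/|B|)^K\|p\|_B$ [22]. The Bernstein–Walsh and Cauchy inequalities give $\sum_\alpha|\partial^\alpha p(z)|/\alpha!\le C^K\|p\|_\Omega$ for $z\in\Omega$.

**(F3)** Let $G(z)$ be the supremum of $\log|h(z)|/\deg h$ over non-constant complex polynomials with $\|h\|_A\le1$. This extremal function is finite, non-negative and continuous [23].

**(F4)** Put $\omega(x)=e^{-|x|^2/2\sigma^2}$. Then $\mathcal H$ consists of the functions $\omega F$, with $F=\sum a_\alpha x^\alpha$, for which $\|\omega F\|_{\mathcal H}^2=\sum\alpha!\,\sigma^{2|\alpha|}a_\alpha^2$ is finite [24]. By Cauchy–Schwarz, the Taylor polynomial $F_K$ of degree $K$ satisfies

$$\|F-F_K\|_\Omega\le C^KK^{-K/2}\|\omega F\|_{\mathcal H}.\tag{2}$$

**(F5)** The measure $\lambda_A$ has the same null sets as Lebesgue measure on $A$. Indeed, absolute continuity is known for centrally symmetric convex bodies [7]. For $y\in A_i$ and $x\in\operatorname{int}A_i$, the symmetric body $A_i\cap(x+y-A_i)$ is a neighborhood of $y$ in $A_i$. By compactness, $A$ is a finite union of symmetric bodies $D_j$. Since $B_K^A\le B_K^{D_j}$, (1) gives $\lambda_A\le\sum_j\lambda_{D_j}$. Conversely, $B_K^A\ge B_K^\Omega$ gives $\lambda_A\ge\lambda_\Omega$ on $\operatorname{int}A$.

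Finally, for $w=\zeta^{(L)}$ we have

$$g=0\text{ on }S,\qquad g\le0\text{ on }L,\qquad\nu(\Omega)\le C.\tag{3}$$

The first two statements are the KKT conditions. The third follows because $\sum_jw_j\kappa(z,z_j)\le1$ at any $z\in S$, and $\kappa\ge c$ on $\Omega^2$.

### B. Proof of Lemma III.1

By the Vapnik–Chervonenkis inequality, w.h.p. both empirical measures are within $n^{-a/3}$ of their means on all sets $A_i\cap B(y,s)$. Every point of $A_i$ is then within $h=Cn^{-a/(3d)}$ of $U\cap A_i$. Put $K=\lfloor n^{2\gamma_0}\rfloor$, with $\gamma_0$ so small that $K^{2d+2}h\to0$.

Suppose $p\in\Pi_K$, $\|p\|_A=1$ and $p\le0$ on $U$. By (F1), $p\le CK^2h<1$ on $A$. Hence $p(y)=-1$ at some point $y$ of some $A_i$, and $p\le-1/2$ on $A_i\cap B(y,c/K^2)$. Therefore

$$\hat P(\omega p)\le CK^2h-cK^{-2d}<0.$$

Farkas' lemma now gives non-negative weights on $U$ that reproduce $\hat P(\omega p)$ for all $p\in\Pi_K$. Taking $p=1$ shows that their mass is bounded. By (2), the optimum $w^*=\zeta^{(U)}$ therefore has $E(w^*)\le C^KK^{-K/2}\le\exp(-n^{2\gamma_0})$.

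Adding an example $z$ to $L$ increases $l$ by at least $\max(g(z),0)^2/2$. If the step from $w$ triggers the stopping rule, this and (3) give $g\le\sqrt{2\epsilon}$ on $U$. By concavity and (3),

$$l(w^*)-l(w)\le\sum_j(w_j^*-w_j)g(z_j)\le C\sqrt\epsilon.$$

In all cases the output thus has $E^2\le E(w^*)^2+C\sqrt\epsilon\le\exp(-2n^\gamma)$. □

### C. Proof of Lemma III.2

Normalize $\|p\|_A=1$.

(a) Let $T=\sum_{j\le\delta k/4}(|x|^2/2\sigma^2)^j/j!$. The polynomial $Tp$ has degree at most $(1-\delta/2)k$. By (F2) and (F4),

$$\|p-\omega Tp\|_\Omega\le C^kk^{-\delta k/4},\qquad\|\omega Tp\|_{\mathcal H}\le C^kk^{(1/2-\delta/4)k}.$$

Since $E=k^{-k/2}$ and $\nu(\Omega)\le C$, we get $|\hat Pp-\nu p|\le C^kk^{-\delta k/4}\le e^{-k}$.

(b) By (F3) and compactness, there are finitely many polynomials $h_i$, of degrees $e_i$, such that $\|h_i\|_A\le1$ and $\max_ie_i^{-1}\log|h_i|\ge G-\theta/2$ on $\Omega$. Replacing $h_i$ by $|h_i|^2$, which is a polynomial on $\mathbb R^d$, we may assume $h_i\ge0$. Put $K=\lfloor(1-\delta)k\rfloor$. On $\Omega$,

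$$|p|\le e^{KG}\le Ce^{\theta K/2}\sum_ih_i^{\lfloor K/e_i\rfloor}.$$

By (a), each term of the sum has $\nu$-integral at most 2. □

### D. Proof of Lemma III.3

We isolate a point of $P$ near the boundary of $A$ with a polynomial of low degree. Write $x=(x^{(1)},x')$ and put

$$\ell(x)=x^{(1)}-\min_{y\in A}y^{(1)},\quad\Psi(x)=(\sqrt{\ell(x)},x'),\quad t=n_+^{-1/(2d)},\quad\rho=n_+^{-\beta}\le\sqrt t.$$

The set $\{\ell\le t\}$ has $p_+$-mass between $ct^d$ and $Ct$, so w.h.p. it meets $P$. Let $x_0$ be the first sample point in it. Given the index and value of $x_0$, the other sample points have bounded densities. The set $\{x\in A:|\Psi(x)-\Psi(x_0)|<\rho\}$ has volume at most $C\rho^d\sqrt t=Cn_+^{-1-1/(8d)}$. So w.h.p. it contains no other point of $P$. Also, w.h.p. no point of $U$ is within $n^{-2}$ of $x_0$.

Let $s=(3+1/a)\log n$, and let $C_0$ be a large constant. The square of a rescaled Chebyshev polynomial gives $\chi$ of degree at most $Cs/\rho$ with $\chi(0)=1$, $0\le\chi\le1$ on $[0,C_0]$, and $\chi\le e^{-s}$ on $[\rho^2,C_0]$. Define

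$$h(x)=\sum_\pm\chi\big(|(\pm\sqrt{\ell(x)},x')-\Psi(x_0)|^2\big),\qquad p=(n^{-4}-|x-x_0|^2)\,h^2.$$

Odd powers of $\sqrt\ell$ cancel, so $h$ and $p$ are real polynomials. We have $h(x_0)\ge1$, $0\le h\le2e^{-s}$ on the rest of $P$, and $\|p\|_A\le C$. Thus $\hat Pp\ge n^{-4}/(2n_+)$, while $\nu p\le0$ because $p\le0$ on $U$.

If $k\ge2\deg p$, Lemma III.2(a) gives $\hat Pp\le Ce^{-k}$. This is impossible, since $k\ge n^{\gamma/2}$. Hence $k<2\deg p\le Cn_+^\beta\log n$. □

From now on we work on this event. All degrees $K$ used below then lie in $I=[n^{\gamma/3},n_+]$.

### E. Proof of Lemma III.4

By (F5) and inner regularity, we may assume $\overline W\subset\operatorname{int}A$. It suffices to prove the bound for small $\delta$, with $\delta$ replaced by a multiple depending only on $d$.

**Step 1: polynomials concentrated in $W$.** By inner regularity and the Weierstrass theorem, there is a non-zero polynomial $f$ with

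$$0\le f\le1\text{ on }\Omega,\qquad f\le\tfrac14\text{ on }\Omega\setminus W,\qquad\lambda_A(f>\tfrac12)>\lambda_A(W)-\delta/2.$$

Let $T$ act on $\Pi_D\subset L^2(A)$ as multiplication by $f$ followed by orthogonal projection. For fixed $s$, the operator $T^s$ agrees with multiplication by $f^s$ on $\Pi_{D-s\deg f}$, a subspace of codimension $O(D^{d-1})$. Hence

$$\operatorname{tr}T^s=\int_Af^sB_D^A+O(D^{d-1}).$$

By (1), the eigenvalue distribution of $T$ converges to the law of $f$ under $\lambda_A$.

Put $J=\lceil c_0K\rceil$ and $D=K-J\deg f$. Let $V_K\subseteq\Pi_K$ consist of the products $p=f^Ju$, where $u$ lies in the span of the eigenvectors of $T$ with eigenvalue above $1/2$. This space is deterministic. For a small fixed $c_0>0$ and large $K$,

$$\dim V_K\ge(\lambda_A(W)-\delta)K^d/d!.\tag{4}$$

Such $u$ satisfy $\int_Afu^2\ge\frac12\int_Au^2$, so Jensen's inequality gives $\int_Af^{2J}u^2\ge4^{-J}\int_Au^2$. By (F1),

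$$\|u\|_A\le CK^d2^J\|p\|_A.\tag{5}$$

**Step 2: $P$ detects their gradients.** Let $p\in V_K$ be non-zero. By (5) and (F1), $|p|+|\nabla p|\le K^C2^{-J}\|p\|_A$ on $A\setminus W$. Thus $|p|$ attains its maximum over $A$ in $W$. Joining a maximizer to its nearest point of $\partial W$ shows that $\Lambda:=\|\nabla p\|_A\ge c\|p\|_A$. So $\Lambda$ is also attained at a point $y\in W$. By Bernstein's inequality, the Hessian of $p$ is bounded by $CK\Lambda$ on a ball of fixed radius around $y$.

A union bound over a net shows that, w.h.p., every point of $A$ is within $C(\log n/n_+)^{1/d}$ of $P$. For $K\le k$ this distance is $o(1/K)$, by Lemma III.3. Hence, for a constant $b>0$,

$$\max_i|\nabla p(x_i)|\ge b\|p\|_A\quad\text{for all }p\in V_K.\tag{6}$$

**Step 3: many moments are rarely small together.** Fix $K\in I$, $h>0$ and a subspace $V\subseteq V_K$ of dimension $r\ge1$. We claim that

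$$\Pr\big(\text{(6) holds and }|\hat Pp|\le h\|p\|_A\text{ for all }p\in V\big)\le(n^Ch)^r.\tag{7}$$

Take an $L^2(A)$-orthonormal basis $p_1,\dots,p_r$ of $V$. Regard $\Phi=(\hat Pp_1,\dots,\hat Pp_r)$ as a polynomial map of the $dn_+$ coordinates of $P$. On the event in (7), $|\Phi|_\infty\le CK^dh$. By (6), the derivative of $\Phi$ has $r$ singular values of size at least $c/n_+$. By the Cauchy–Binet formula, one of its $r\times r$ minors has absolute value at least $n^{-Cr}$.

Fix the $r$ coordinates of this minor and freeze the others. By Bézout's theorem, each value of $\Phi$ has at most $K^r$ preimages with non-zero Jacobian. By the area formula, the set where both bounds hold has $r$-dimensional volume at most $K^r(CK^dh)^rn^{Cr}$.

These coordinates belong to at most $r$ sample points. Bounding their densities by $C1_\Omega$ and integrating out the frozen coordinates costs a factor $C^r$. There are at most $(dn_+)^r$ minors, and (7) follows.

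**Step 4: union bound.** Take accurate weights and $K=\lfloor(1-\delta)k\rfloor$. Suppose that $|S\cap W|\le\dim V_K-\delta K^d$. The subspace $V\subseteq V_K$ of polynomials vanishing on $S\cap W$ has dimension at least $\delta K^d$. For $p=f^Ju\in V$, Lemma III.2 with small $\theta$, together with (5), gives

$$|\hat Pp|\le e^{-k}\|p\|_A+4^{-J}\nu|u|\le\big(e^{-k}+CK^d2^{-J}e^{\theta k}\big)\|p\|_A\le e^{-cK}\|p\|_A.$$

Condition on $U$. The space $V$ is determined by $K$ and a subset of $U$ of size at most $(K+1)^d$. By (7), the probability that (6) holds and some such space obeys the last bound is at most

$$\sum_{K\in I}(n+1)^{(K+1)^d}\big(n^Ce^{-cK}\big)^{\delta K^d}\longrightarrow0.$$

So w.h.p. all accurate weights have $|S\cap W|>\dim V_K-\delta K^d$. Now apply (4). □

### F. Proof of Lemma III.5

We approximate $g/\omega$ by a polynomial that nearly vanishes on $S$. We bound the number of its ordinary near-zeros in $U$, and then exclude near-zeros of high multiplicity. For $M\ge1$ define

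$$Z_M(p)=\{z\in\Omega:|\partial^\alpha p(z)|<n^{-M}|\partial_i\partial^\alpha p(z)|\text{ for some }\alpha,i\}.$$

Let $\Pi_K(z,J)$ be the subspace of $\Pi_K$ whose derivatives of order at most $J$ vanish at $z$.

**Step 1: counting.** We claim that for each $\delta>0$ there is $M=M(\delta)$ such that, w.h.p.,

$$|U\cap Z_M(p)|\le\dim V+\delta K^d\quad\text{for all }p\in V.\tag{8}$$

This holds simultaneously for all $K\in I$ and all spaces $V=\Pi_K$ or $V=\Pi_K(z_j,J)$, with $j\le n$ and $J\le K$.

If a univariate polynomial $h$ of degree at most $K$ satisfies $|h(t)|<n^{-M}|h'(t)|$, then $t$ is within $Kn^{-M}$ of one of its at most $K$ complex roots. Integrating along coordinate lines gives $|Z_M(p)|\le CK^{d+2}n^{-M}$ for every $p\in\Pi_K$.

Fix $V$, and put $D=\dim V$ and $t=\lceil\delta K^d/2\rceil$. If $V$ depends on $z_j$, condition on that point and discard it. A violation of (8) leaves at least $D+t$ sample points in $Z_M(p)$. After rescaling $p$, each of them satisfies two linear inequalities

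$$s\,n^{-M}\partial_i\partial^\alpha p(z)\pm\partial^\alpha p(z)\ge1,$$

for its own $\alpha$, $i$ and sign $s$. Let $p^*\in V$ be the solution of this system with least $L^2(A)$ norm. All these sample points lie in $Z_M(p^*)$. By the KKT conditions and Carathéodory's theorem for cones, $p^*$ is also the least-norm solution of a subsystem of at most $D$ inequalities.

There are at most $n^{CK^d}$ ways to specify such a subsystem by sample indices, multi-indices and signs. Each specification determines $p^*$ from at most $D$ sample points. The probability that $t$ other points fall in $Z_M(p^*)$ is at most $(n^{C-M})^t$. Here $C$ does not depend on $M$. For large $M$, a union bound over specifications and spaces proves (8).

**Step 2: almost all of $S$ is counted.** Fix $\delta\in(0,1/2)$, $M=M(\delta)$ and $\tau=\delta\gamma/(16M)$. Call a polynomial $p$ a *$\delta$-witness* if

$$\deg p\le\lceil(1+\delta)k\rceil,\qquad\tfrac12\le\|p\|_\Omega\le2,\qquad|p|\le k^{-\delta k/4}\text{ on }S.$$

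For such $p$ and $z\in S\setminus Z_M(p)$, induction on $|\alpha|$ and the bound $n\le k^{2/\gamma}$ give

$$|\partial^\alpha p(z)|\le n^{M|\alpha|}|p(z)|\le k^{-\delta k/8}\quad\text{for }|\alpha|\le\tau k.\tag{9}$$

We claim that for each $\xi>0$, w.h.p. every $\delta$-witness of any accurate weights satisfies

$$|S\cap Z_M(p)|\ge(1-2\xi)N.\tag{10}$$

Divide $\Omega$ into cubes of a fixed side $\rho<1$. Let $B$ be the union of those that meet $S\setminus Z_M(p)$. In each of them, expand $p$ around such a point. Use (9) for the terms of order at most $\tau k$, and (F2) for the others. If $B$ is non-empty, this gives

$$\|p\|_B\le Ck^{-\delta k/8}+(C\rho^\tau)^k\le2(C\rho^\tau)^k$$

for large $n$. The first inequality of (F2), with degree $2k$, then yields $|B|\le C\rho^{\tau/2}$, where $C$ does not depend on $\rho$.

By (F5), we may fix $\rho$ so small that this forces $\lambda_A(B)\le\xi$. Apply Lemma III.4 to the interiors of all the finitely many cubes, with total error $\xi$. Summing over the cubes not in $B$ proves (10).

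**Step 3: a witness exists.** Let $F=g/\omega$. By (3), $F$ vanishes on $S$, and

$$E^2=\hat Pg-\nu g=\hat Pg\le\|F\|_\Omega.$$

Put $p_\delta=F_{\lceil(1+\delta)k\rceil}/\|F\|_\Omega$. By (2) and $E=k^{-k/2}$,

$$\big\|p_\delta-F/\|F\|_\Omega\big\|_\Omega\le C^kk^{-\delta k/2}\le k^{-\delta k/3}.\tag{11}$$

Hence $p_\delta$ is a $\delta$-witness.

**Step 4: all of $S$ is counted.** Suppose there is a point $z\in S\setminus Z_M(p_\delta)$. Let $\delta'\le\delta/4$ be a small constant, to be chosen in terms of $\tau$ and $d$. Put $J=\lfloor\tau k\rfloor$, and let $Q$ be the Taylor polynomial of $p_{\delta'}$ of degree $J$ at $z$.

By (11), $\|p_\delta-p_{\delta'}\|_\Omega\le2k^{-\delta'k/3}$. Applying (9) to $p_\delta$ and (F2) to this difference gives $\|Q\|_\Omega\le C^kk^{-\delta'k/3}$. Therefore $\tilde p=p_{\delta'}-Q$ is a $\delta'$-witness.

It belongs to $\Pi_{\lceil(1+\delta')k\rceil}(z,J)$, which has dimension $((1+\delta')^d-\tau^d+o(1))N$. Since $z\in U$, (8) applies with $\delta'$ and gives

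$$|S\cap Z_{M(\delta')}(\tilde p)|\le(1-\tau^d+C_d\delta'+o(1))N.$$

Choose $\delta'$ with $C_d\delta'\le\tau^d/2$. This contradicts (10), applied with $\delta'$ and $\xi=\tau^d/8$.

Thus w.h.p. $S\subseteq Z_M(p_\delta)$ for all accurate weights. Now (8) gives $|S|\le(1+C_d\delta+o(1))N$, and $\delta$ was arbitrary. □

### G. Proofs of Theorems III.6 and III.7 and Corollaries III.8 and V.1

*Theorem III.6.* Divide $\Omega$ into finitely many cubes on which $\varphi$ has small oscillation. By (F5), their interiors $W$ have total $\lambda_A$-mass one. Lemmas III.4 and III.5 therefore force $|S|/N\to1$ and $|S\cap W|/N\to\lambda_A(W)$ for every $W$, in probability and uniformly over accurate weights. This proves both bounds. Lemma III.1 gives the statement about MAPUL. □

*Theorem III.7.* Given $(P,U)$, the labels are independent with $\Pr(y_j=+1)=\eta(z_j)$. The precision thus has conditional mean $|S|^{-1}\sum_{z\in S}\eta(z)$ and conditional variance at most $1/|S|\to0$. By (A2) and (F5), $\eta$ is continuous $\lambda_A$-almost everywhere. Theorem III.6 gives the first limit.

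By Lemma III.2(a) and the law of large numbers, $\nu\to p_+dx$ weakly in probability. The limit has no atoms, so $\max_jw_j\to0$ and hence $\sum_jw_j^2\to0$. The same conditional argument gives the second limit. Finally,

$$1-\int\eta\,p_+=\frac1{\pi_+}\int\eta(1-\eta)\,q\le\frac{R^*}{\pi_+}.\qquad\square$$

*Corollary III.8.* Part (i) follows from Theorem III.7 and (F5). For (ii), exchange the classes in Theorem III.7. The two precisions tend to $\int\eta\,d\lambda_A$ and $\int(1-\eta)\,d\lambda_A$. These sum to one, as do the two priors. □

*Corollary V.1.* The best $m$-sparse weights have the form $\zeta^{(L)}$ and error at most $E(w)$. So w.h.p. they are accurate, with effective degree $k^*\ge k$. Theorem III.6 gives $(k^*)^d/d!\le(1+o(1))m$ and $m\sim k^d/d!$. Hence $k^*\sim k\sim(d!\,m)^{1/d}$. Substitute this in $\log(1/E)=\frac12k\log k$. □

### H. Proof of Proposition IV.1

If $x$ lies between consecutive points $z<z'$ of $U$, then

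$$\kappa(x,\cdot)=\frac{\sinh(z'-x)\,\kappa(z,\cdot)+\sinh(x-z)\,\kappa(z',\cdot)}{\sinh(z'-z)}\quad\text{on }U.$$

If $x$ lies outside the range of $U$, a positive multiple of the kernel at the nearest point suffices. Averaging over $P$ gives non-negative weights with $g=0$ on $U$, and these are the unique optimum. So $z\in S$ exactly when a neighbor of $z$ in the sorted list $P\cup U$ belongs to $P$.

Near a continuity point $z$ of both densities with $q(z)>0$, the rescaled samples converge to independent Poisson processes of intensities $rp_+(z)$ and $q(z)$. An example at $z$ is thus selected with limiting probability $1-(q/(q+rp_+))^2=\psi(\eta(z))$.

By dominated convergence, the expected numbers of selected examples and of selected positives, divided by $n$, tend to $\int\psi(\eta)q$ and $\int\eta\psi(\eta)q$. Changing one observation changes each count by $O(1)$, so both variances are $O(n)$ by the Efron–Stein inequality. This proves the limit.

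Since $\psi$ is increasing and $\int\eta q=\pi_+$, Chebyshev's association inequality gives the first lower bound. Concavity gives $\psi(1)t\le\psi(t)\le2rt/\pi_+$. Together with $\int\eta(1-\eta)q\le R^*$, this gives the second. □

## References

[1] C. Elkan and K. Noto, "Learning classifiers from only positive and unlabeled data," in *KDD*, 2008.

[2] J. Bekker and J. Davis, "Learning from positive and unlabeled data: a survey," *Mach. Learn.*, vol. 109, 2020.

[3] R. Kiryo, G. Niu, M. C. du Plessis, and M. Sugiyama, "Positive-unlabeled learning with non-negative risk estimator," in *NeurIPS*, 2017.

[4] B. Liu, W. S. Lee, P. S. Yu, and X. Li, "Partially supervised classification of text documents," in *ICML*, 2002.

[5] A. Dhurandhar and K. S. Gurumoorthy, "Classifier invariant approach to learn from positive-unlabeled data," in *ICDM*, 2020.

[6] R. Berman, S. Boucksom, and D. Witt Nyström, "Fekete points and convergence towards equilibrium measures on complex manifolds," *Acta Math.*, vol. 207, 2011.

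[7] E. Bedford and B. A. Taylor, "The complex equilibrium measure of a symmetric convex set in $\mathbb R^n$," *Trans. Amer. Math. Soc.*, vol. 294, 1986.

[8] K. S. Gurumoorthy, A. Dhurandhar, G. Cecchi, and C. Aggarwal, "Efficient data representation by selecting prototypes with importance weights," in *ICDM*, 2019.

[9] S. Hayakawa, H. Oberhauser, and T. Lyons, "Positively weighted kernel quadrature via subsampling," in *NeurIPS*, 2022.

[10] S. Hayakawa, "Convex-geometric error bounds for positive-weight kernel quadrature," arXiv:2605.05705, 2026.

[11] S. Neumayer, M. Schäfer, and T. Ullrich, "Random nodes with positive weights: Richter-Tchakaloff rules and optimal positive quadrature," arXiv:2610.32699, 2026.

[12] T. Karvonen, C. J. Oates, and M. Girolami, "Integration in reproducing kernel Hilbert spaces of Gaussian kernels," arXiv:2004.12654, 2020.

[13] T. Karvonen and G. Santin, "Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature," arXiv:2612.30488, 2026.

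[14] T. J. Logarajah, J. Knoblauch, and L. Sharrock, "On the optimisation landscape of overparameterised weighted MMD," arXiv:2610.19861, 2026.

[15] T. Karvonen and S. Särkkä, "Worst-case optimal approximation with increasingly flat Gaussian kernels," arXiv:1906.02096, 2019.

[16] E. Bandoni, C. Robert, and J. Stoehr, "Rate-optimal randomised kernel quadrature," arXiv:2605.18134, 2026.

[17] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[18] R. Berman and J. Ortega-Cerdà, "Sampling of real multivariate polynomials and pluripotential theory," *Amer. J. Math.*, vol. 140, 2018.

[19] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik-Chervonenkis dimension," *Mach. Learn.*, vol. 21, 1995.

[20] H. N. Mhaskar, F. J. Narcowich, and J. D. Ward, "Spherical Marcinkiewicz-Zygmund inequalities and positive quadrature," *Math. Comp.*, vol. 70, 2001.

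[21] D. R. Wilhelmsen, "A Markov inequality in several dimensions," *J. Approx. Theory*, vol. 11, 1974.

[22] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izv.*, vol. 7, 1973.

[23] W. Pawłucki and W. Pleśniak, "Markov's inequality and $C^\infty$ functions on sets with polynomial cusps," *Math. Ann.*, vol. 275, 1986.

[24] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.
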